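# A Short Proof of Point-wise Trust under Lipschitzness

Claude

*Autonomous unpublished manuscript*

## Abstract

Ananthakrishnan, Ben-David, Lechner and Urner (2021) gave a grid learner that outputs intervals for a Lipschitz conditional label probability. We give short, self-contained proofs of its two guarantees. With high probability, the intervals are valid at all points simultaneously, and for large samples and a suitable grid they are short on most of the distribution. The first proof is one exponential moment calculation and the second is a counting argument. Validity requires the learner's bias allowance to cover the diameter of a cell. The published constant $\sqrt2$ does so for the maximum norm, and for the Euclidean norm in dimension $d\le2$. For the Euclidean norm in higher dimensions, we show that it must be raised to $\sqrt d$.

## 1 INTRODUCTION

A small average error says little about whether a predictor can be trusted on a particular instance. Ananthakrishnan et al. [2021] study the prior knowledge that justifies such trust. Their learners output *coverage sets*, which should contain the correct answer (*validity*) and should usually be small (*non-triviality*).

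Their strongest guarantee concerns distributions whose conditional labeling function (CLF) is Lipschitz. Its two halves, point-wise validity and domain non-triviality, are their Theorems 1 and 2. We take this pair to be the main theorem of that paper and prove both halves. Their separate results on hypothesis classes and mixture models are not treated here.

In this work, we show that neither half requires estimating the probability of any cell of the grid. For validity, we fix the sample points and control the label noise in all cells at once. For non-triviality, we count the points that can lie in sparsely occupied cells. The only tail bound we use is Markov's inequality.

### 1.1 RELATED WORK

The closest work is Ananthakrishnan et al. [2021]; see also the thesis of Ananthakrishnan [2021]. Their confidence radius is designed for estimating a ratio of two probabilities. We compare that approach with ours in Section 4.

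Confidence intervals based on binning also appear in distribution-free inference and calibration [Barber, 2020, Gupta et al., 2020, Gupta and Ramdas, 2021]. The latter two papers apply a concentration inequality in each bin and then take a union bound. Murali et al. [2026] bound the error of a kernel estimate of a Lipschitz CLF at a given query point. These works analyze different intervals from the ones considered here.

Our ingredients are classical. Conditioning on the sample points and separating noise from bias is standard for partitioning estimates [Györfi et al., 2002], and Murali et al. use the same decomposition. Our moment bound for a single label is that of Hoeffding [1963] and Azuma [1967]. Controlling several sums through hyperbolic cosines is familiar from Spencer [1977]. The counting step is a leave-one-out argument, of the kind underlying Good–Turing estimation [Good, 1953] and conformal prediction [Vovk et al., 2005]. For empty cells it is a standard missing mass estimate; compare Berend and Kontorovich [2012]. Our contribution is the resulting proof, and we do not claim any of these inequalities as new.

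### 1.2 SUMMARY OF CONTRIBUTIONS

- **Validity from one product.** For a Lipschitz CLF and a correct bound on the cell diameters, we prove validity at all points simultaneously. The proof uses no ratio estimate, union bound over cells, or uniform convergence theorem.
- **Non-triviality by counting.** For the original choice of grid, we prove non-triviality without any concentration inequality. The sample size does not depend on the distribution.
- **The diameter constant.** We show that the published validity statement is false for the Euclidean norm in dimension $d\ge3$, and that $\sqrt d$ is the smallest constant that repairs it.

## 2 SETUP

Let $(\mathcal X,\rho)$ be a metric space and $P$ a distribution over $\mathcal X\times\{0,1\}$. We write $P_{\mathcal X}$ for its marginal and $l_P(x)=\mathbb P[Y=1\mid X=x]$ for its CLF. The sample $S=((X_i,Y_i))_{i=1}^m$ is drawn i.i.d. from $P$. The following notions are those of Ananthakrishnan et al. [2021].

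**Definition 1** (Lipschitzness)**.** *The distribution $P$ is $\lambda$-Lipschitz if $|l_P(x)-l_P(x')|\le\lambda\rho(x,x')$ for all $x,x'\in\mathcal X$.*

**Definition 2** (Validity and non-triviality)**.** *Let $I$ assign to each $x$ a closed interval $I(x)\subseteq[0,1]$, of length $|I(x)|$. Then $I$ is* point-wise valid *if $l_P(x)\in I(x)$ for all $x\in\mathcal X$. It is* $(\beta,\gamma)$-domain-non-trivial *if $\mathbb P_{X\sim P_{\mathcal X}}[\,|I(X)|\le\gamma\,]\ge\beta$.*

## 3 LIPSCHITZNESS

The shape of the cells plays no role in our proof of validity, so we state the learner for a general partition.

> **Algorithm 1** (after Ananthakrishnan et al. [2021])
>
> **Input:** A sample $S$; parameters $\lambda,D>0$ and $\delta\in(0,1]$; a partition of $\mathcal X$ into $K$ measurable cells, fixed before $S$ is drawn.
>
> 1. For each cell $t$, let $n_t$ count the indices $i$ with $X_i\in t$, and put $\hat p_t=n_t/m$. Let $\hat\ell_t$ be the average of the corresponding labels, or any value in $[0,1]$ if $n_t=0$.
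> 2. Put
> $$w=\sqrt{\frac{\ln(4/\delta)}{2m}},\qquad w_t=\begin{cases}\dfrac{2w}{\hat p_t-w}&\text{if }\hat p_t>w,\\[2mm] 1&\text{otherwise.}\end{cases}$$
> 3. For $x\in t$, return
> $$I_S(x)=\big[\hat\ell_t-w_t-\lambda D,\ \hat\ell_t+w_t+\lambda D\big]\cap[0,1].$$

The *grid learner with side $r$ and constant $c$* is the case where $\mathcal X=[0,1]^d$ is divided into $K=\lceil1/r\rceil^d$ boxes of side at most $r$, and $D=cr$. The original algorithm is the grid learner with $c=\sqrt2$, and our $w$ is its $w_p(m,\delta/2)$. We use closed intervals, as the original definition of a CLF-coverage hypothesis requires.

The first theorem holds for every sample size and any number of cells.

**Theorem 1** (Point-wise validity)**.** *Suppose that $P$ is $\lambda$-Lipschitz and every cell has diameter at most $D$. With probability at least $1-\delta/2$ over $S$, we have $l_P(x)\in I_S(x)$ simultaneously for all $x\in\mathcal X$.*

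The second theorem shows that the original choice of grid makes most intervals short.

**Theorem 2** (Domain non-triviality)**.** *For all $\epsilon,\gamma,\delta\in(0,1]$ there is an $m_0=m_0(\epsilon,\gamma,\delta,d,\lambda,c)$ such that the following holds for every $m\ge m_0$ and every $P$ over $[0,1]^d\times\{0,1\}$. With probability at least $1-\delta/2$ over $S$, the output of the grid learner with side $r=m^{-1/(8d)}$ and constant $c$ is $(1-\epsilon,\gamma)$-domain-non-trivial.*

The original Theorem 2 is the case $c=\sqrt2$, $\epsilon=\epsilon_c$, $\gamma=1-\epsilon_x$. Under the hypotheses of both theorems, the two conclusions hold together with probability at least $1-\delta$. Complete proofs are in Appendix A.

Theorem 1 applies to the original algorithm whenever its cells have diameter at most $r\sqrt2$. This includes the maximum norm in every dimension and the Euclidean norm for $d\le2$. For the Euclidean norm in general, it applies with $c=\sqrt d$. The original statement leaves the diameter condition implicit, but the next observation shows that it cannot be dropped.

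**Observation 1.** *Give $[0,1]^d$ the Euclidean metric and let $0<c<\sqrt d$. There is a $\lambda$-Lipschitz distribution, with $\lambda=1/\sqrt d$, for which the grid learner with side $1$ and constant $c$ is invalid at a point of positive mass, with probability tending to $1$ as $m\to\infty$ for fixed $\delta$.*

## 4 COMPARING THE ARGUMENTS

The radius $2w/(\hat p_t-w)$ corresponds to the following argument. Apply Hoeffding's inequality to estimate $P_{\mathcal X}(t)$, apply it again to estimate $P(t\times\{1\})$, and propagate both errors through the quotient. Then compare the quotient with $l_P(x)$. This treats a single cell. Validity at all points needs a further idea, because a plain union bound multiplies the failure probability by $K$. For non-triviality, one separates heavy cells from light cells and uses concentration to show that the heavy ones are well sampled. This account of the original route rests on the published algorithm and on recollection, as we did not have the original supplement at hand.

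Our validity proof replaces the two estimates, the quotient and the passage to all cells by a single calculation. That calculation is the textbook proof of one Hoeffding-type bound, with the exponential replaced by a product of hyperbolic cosines. The number of cells disappears because $\sum_t n_t=m$.

Our non-triviality proof needs no division into heavy and light cells, and never compares $\hat p_t$ with $P_{\mathcal X}(t)$. It uses the fact that $K$ cells holding at most $k$ points each hold at most $Kk$ points in total.

## 5 CONCLUSION

The two guarantees rest on separate properties of the data. Given Lipschitzness and a correct diameter bound, validity follows from the conditional independence of the labels. Non-triviality follows from the symmetry between the test point and the sample points. Treating these properties separately reduces each proof to a few lines.

## A PROOFS

### A.1 PROOF OF THEOREM 1

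Condition on $X_1,\dots,X_m$. The noise terms $\xi_i=Y_i-l_P(X_i)$ are then independent, have mean zero and lie in $[-1,1]$. Put
$$s=2w,\qquad Z_t=\sum_{i:X_i\in t}\xi_i,\qquad \Phi=\prod_t\cosh(sZ_t).$$

By convexity, $e^{\pm s\xi_i}\le\cosh s\pm\xi_i\sinh s$, so $\mathbb E\,e^{\pm s\xi_i}\le\cosh s\le e^{s^2/2}$. Multiplying over the points of a cell and averaging the two signs gives $\mathbb E\cosh(sZ_t)\le e^{n_ts^2/2}$. The $Z_t$ are independent and $\sum_tn_t=m$, so
$$\mathbb E\,\Phi\le e^{ms^2/2}.$$
Every factor of $\Phi$ is at least $1$. Hence a single cell with $|Z_t|\ge ms$ forces $\Phi\ge\frac12e^{ms^2}$. By Markov's inequality, such a cell exists with probability at most
$$2e^{-ms^2/2}=2e^{-2mw^2}=\delta/2.$$
This bound does not depend on $X_1,\dots,X_m$, so it also holds unconditionally.

Suppose that no such cell exists, and let $x$ be any point, lying in cell $t$. If $\hat p_t\le w$, then $I_S(x)=[0,1]$. Otherwise,
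$$|\hat\ell_t-l_P(x)|\ \le\ \frac{|Z_t|}{n_t}+\frac1{n_t}\sum_{i:X_i\in t}|l_P(X_i)-l_P(x)|\ \le\ \frac{2w}{\hat p_t}+\lambda D\ \le\ w_t+\lambda D.$$
In both cases $l_P(x)\in I_S(x)$. $\qquad\blacksquare$

### A.2 PROOF OF THEOREM 2

Take $m$ large enough that $\lambda D=\lambda c\,m^{-1/(8d)}\le\gamma/4$. Let $k=\lceil9mw/\gamma\rceil$, and let $U$ be the union of the cells with $n_t<k$. Every other cell has $\hat p_t-w\ge8w/\gamma$, and therefore $w_t\le\gamma/4$. Thus $|I_S(x)|\le\gamma$ for all $x\notin U$, and it remains to bound $P_{\mathcal X}(U)$.

Draw one more independent point $X_{m+1}\sim P_{\mathcal X}$. Call an index $i\le m+1$ *lonely* if the cell of $X_i$ contains at most $k$ of the $m+1$ points, counted with multiplicity. At most $Kk$ indices are lonely, and by symmetry all indices are equally likely to be lonely. The index $m+1$ is lonely exactly when $X_{m+1}\in U$. Therefore
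$$\mathbb E_S\,P_{\mathcal X}(U)\le\frac{Kk}{m+1}.$$
Since $K\le2^dm^{1/8}$, Markov's inequality gives
$$\mathbb P_S\big[P_{\mathcal X}(U)>\epsilon\big]\le\frac{2^dm^{1/8}}{\epsilon}\left(\frac9\gamma\sqrt{\frac{\ln(4/\delta)}{2m}}+\frac1m\right).$$
The right side does not depend on $P$ and tends to $0$, so it is at most $\delta/2$ for all large $m$. $\qquad\blacksquare$

### A.3 PROOF OF OBSERVATION 1

Let $l_P(x)=\frac1d\sum_jx_j$, which is $(1/\sqrt d)$-Lipschitz by the Cauchy–Schwarz inequality. Choose $0<\eta<1-c/\sqrt d$. Let $P_{\mathcal X}$ put mass $\eta$ at $\mathbf 1=(1,\dots,1)$ and the remaining mass at the origin.

With $r=1$ there is a single cell $t$, so $\hat p_t=1$ and $w_t\to0$. By the law of large numbers, $\hat\ell_t\to\eta$ in probability. The upper endpoint of $I_S(\mathbf 1)$ therefore converges in probability to $\eta+c/\sqrt d<1$, whereas $l_P(\mathbf 1)=1$. $\qquad\blacksquare$
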